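\documentclass[a4paper,onecolumn,11pt]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\newcommand\code{\mathcal{C}}
\newcommand\Lc{\mathcal{L}}
\newcommand\Mc{\mathcal{M}}
\newcommand\Nc{\mathcal{N}}

\begin{document}

\title{A Short Proof of a Sharp Bound on Decoder Ties for the Binary Symmetric Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary code of blocklength $n$, with an arbitrary prior on its codewords, is used over the memoryless binary symmetric channel with crossover probability $0<p<1/2$. Chang, Chen and Alajaji proved that the minimum probability of error is at most $1+2n(1-p)/p$ times the probability that the transmitted codeword fails to maximize the posterior. A short proof of their theorem is given, which also lowers this factor to $1/p$. The new factor is the best possible at every blocklength. The proof breaks decoder ties lexicographically and then maps lost ties injectively to outright errors by flipping one bit.
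\end{abstract}

\section{Introduction}

Let a codeword be drawn from a code $\code_n\subseteq\{0,1\}^n$ according to a prior $P_{X^n}$ and sent over the memoryless binary symmetric channel (BSC) with crossover probability $0<p<1/2$. Put $q\triangleq(1-p)/p>1$. Write $a_n$ for the minimum probability of decoding error, which maximum a posteriori (MAP) decoding attains. Write $b_n$ for the probability that some codeword has a strictly larger posterior than the one sent. Then $a_n-b_n$ is the part of the error probability that is due to decoder ties. Chang, Chen and Alajaji bounded it as follows.

\begin{theorem}[{\cite[Theorem~2]{CCA}}]\label{thm:old}
For every $n\geq1$, every code $\code_n\subseteq\{0,1\}^n$ and every prior on $\code_n$, transmission over the BSC with $0<p<1/2$ satisfies
\begin{equation}\label{eq:old}
b_n\leq a_n\leq(1+2qn)\,b_n.
\end{equation}
\end{theorem}

In particular, $a_n$ and $b_n$ have the same exponent along any sequence of codes. The quantity $b_n$ was identified in \cite{CCAH0} as the limiting form of the generalized Poor--Verd\'u bound \cite{PV,CA}. For the uniform prior, Chang, Chen, Alajaji and Han proved that the exponents agree, first at rate zero \cite{CCAH0} and then at all rates, through the bound $a_n\leq(1+qn)b_n$ \cite{CCAH}.

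The proofs in \cite{CCAH,CCA} turn a tie into an outright error by flipping one bit of the channel output, and we take this idea from them. It meets two obstacles. First, different ties may be flipped to the same output. Both papers control these collisions by three nested levels of decomposition and a count of binomial coefficients. Second, under a non-uniform prior a tied codeword may have no suitable bit to flip. This case is treated separately in \cite{CCA}, at the price of the factor $2$ in \eqref{eq:old}.

In this paper we remove both obstacles by a choice of tie-breaking rule. Since $a_n$ is the same for all rules, it is enough to count the ties that the transmitted codeword loses under one convenient rule. We compare error patterns lexicographically. Such a comparison is a standard way to select the coset leaders of a linear code, and it underlies the monotone structure of correctable errors studied by Helleseth, Kl\o ve and Levenshtein \cite{HKL}. Our observation is that, for any code and prior, it supplies a bit to flip in every lost tie and allows the flip to be undone. This gives $a_n\leq(1+q)b_n$, and hence Theorem~\ref{thm:old}. No result from the cited papers is used in the proof.

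Section~\ref{sec:main} states the bound and shows that it is sharp, Section~\ref{sec:proof} proves it, and Section~\ref{sec:con} concludes. The Appendix, which is not needed for the BSC, adapts the argument to finite memoryless channels whose transition matrix has positive entries and distinct rows.

We write $n$-tuples as $x=(x_1,\ldots,x_n)$. Hamming distance is denoted by $d(x,y)$, componentwise addition modulo $2$ by $x\oplus y$, and the result of flipping the $j$th bit of $y$ by $y^{(j)}$.

\section{Main Result}\label{sec:main}

Codewords of prior probability zero affect neither $a_n$ nor $b_n$, so we discard them. The probability that $x\in\code_n$ is sent and $y\in\{0,1\}^n$ is received is then
\begin{equation}\label{eq:joint}
P(x,y)=P_{X^n}(x)\,(1-p)^n\,q^{-d(x,y)}>0.
\end{equation}
For a set $\mathcal{A}$ of outputs, let $P(x,\mathcal{A})\triangleq\sum_{y\in\mathcal{A}}P(x,y)$. Let $\Mc(y)$ be the set of codewords that maximize $P(\cdot,y)$, or equivalently the posterior given $y$. Every decoder $e$ with $e(y)\in\Mc(y)$ for all $y$ has the same error probability,
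\[
a_n=1-\sum_y\max_{x\in\code_n}P(x,y).
\]
Moreover,
\begin{equation}\label{eq:b}
b_n=\sum_{x\in\code_n}P(x,\Nc_x),\qquad\text{where }\ \Nc_x\triangleq\{y:x\notin\Mc(y)\}.
\end{equation}

\begin{theorem}\label{thm:main}
For every $n\geq1$, every code $\code_n\subseteq\{0,1\}^n$ and every prior on $\code_n$, transmission over the BSC with $0<p<1/2$ satisfies
\begin{equation}\label{eq:main}
b_n\leq a_n\leq(1+q)\,b_n=\frac{b_n}{p}.
\end{equation}
\end{theorem}

Theorem~\ref{thm:old} follows because $q\leq2qn$.

\begin{Remark}\label{rem:sharp}
The factor $1/p$ is attained for every $n$ and $p$. Give the two codewords $00\cdots0$ and $10\cdots0$ the prior probabilities $1-p$ and $p$. They tie when $y_1=1$, and the first wins strictly when $y_1=0$. Hence $b_n=p^2$. Always deciding for the first codeword is a MAP rule, so $a_n=p$. For $n\geq2$, the uniform prior on $\{000\cdots0,\,110\cdots0\}$ also gives $b_n=p^2$ and $a_n=p^2+p(1-p)=p$.
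\end{Remark}

\begin{Remark}\label{rem:delta}
In \cite{CCA}, Theorem~\ref{thm:old} is deduced from $\delta_n\leq2qn\,b_n$, where $\delta_n$ is the probability that the transmitted codeword is one of two or more maximizers. Theorem~\ref{thm:main} sharpens this inequality too. An output with $m\geq2$ maximizers, each of joint probability $\mu$, contributes $m\mu$ to $\delta_n$ and $(m-1)\mu$ to $a_n-b_n$. Other outputs contribute to neither. Since $m\leq2(m-1)$,
\[
\delta_n\leq2(a_n-b_n)\leq2q\,b_n.
\]
\end{Remark}

\textit{Overview of the Proof}: When the transmitted codeword loses a tie, we flip the output at the first position where that codeword differs from the winner. Our tie-breaking rule ensures that the winner is then strictly ahead. The two codewords agree at all earlier positions, so no flip there can cancel this lead. The flipped position is therefore the first one at which a flip makes the transmitted codeword a maximizer again, and so it can be recovered.

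\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{A Lexicographic Tie-Breaking Rule}

Of two distinct binary $n$-tuples, the \emph{lexicographically larger} is the one that has a $1$ at the first position where they differ.

\begin{Definition}\label{def:rule}
Let $e(y)$ be the codeword $c\in\Mc(y)$ whose error pattern $c\oplus y$ is lexicographically largest. The set of \emph{ties lost by} $x\in\code_n$ is
\[
\Lc_x\triangleq\{y:x\in\Mc(y)\text{ and }e(y)\neq x\}.
\]
\end{Definition}

When $x$ is sent, this MAP decoder errs exactly on the disjoint union of $\Nc_x$ and $\Lc_x$. Thus
\begin{equation}\label{eq:a}
a_n=b_n+\sum_{x\in\code_n}P(x,\Lc_x).
\end{equation}

\subsection{An Injection from $\Lc_x$ into $\Nc_x$}

\begin{Proposition}\label{prop:inj}
Fix $x\in\code_n$. For $y\in\Lc_x$, put $\phi(y)\triangleq y^{(k)}$, where $k$ is the first position at which $x$ and $e(y)$ differ. Then $\phi$ is an injection from $\Lc_x$ into $\Nc_x$, and $P(x,y)=q\,P(x,\phi(y))$.
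\end{Proposition}

\begin{Example}
Take the code $\{0000,0101,0110,0111\}$ with prior proportional to $(q^2,1,1,q^{-2})$, as in \cite[Example~1]{CCA}. The first three codewords tie at $y=0111$, and no single flip makes $0000$ lose strictly. This causes no difficulty here, because $e(y)=0000$. For the loser $x=0101$ we have $k=2$ and $\phi(y)=0011$. At this output $0000$ strictly beats $x$, and it still does so after a flip of the first bit. A flip of the second bit restores the tie. \hfill$\Box$
\end{Example}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:inj}]
Let $c=e(y)$ and $z=y^{(k)}$. The patterns $c\oplus y$ and $x\oplus y$ first differ at position $k$, and the former is the larger, so $c_k\neq y_k=x_k$. The flip thus moves the output one step towards $c$ and one step away from $x$. From \eqref{eq:joint} and $P(c,y)=P(x,y)$ we get
\[
P(x,z)=\frac{1}{q}\,P(x,y)<q\,P(c,y)=P(c,z).
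\]
This proves the stated identity and shows that $z\in\Nc_x$.

If $j<k$, then $x_j=c_j$, so flipping bit $j$ of $z$ multiplies $P(x,z)$ and $P(c,z)$ by the same positive factor. Hence $z^{(j)}\in\Nc_x$. On the other hand, $z^{(k)}=y\notin\Nc_x$. Therefore
\[
k=\min\{j:z^{(j)}\notin\Nc_x\}.
\]
As $x$ is fixed, $z$ determines $k$, and with it $y=z^{(k)}$.
\end{IEEEproof}

Proposition~\ref{prop:inj} gives $P(x,\Lc_x)\leq q\,P(x,\Nc_x)$. Summing over $x$ and using \eqref{eq:b} and \eqref{eq:a}, we obtain $0\leq a_n-b_n\leq q\,b_n$. This proves Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:con}

On the BSC with $0<p<1/2$, decoder ties raise the error probability by a factor of at most $1/p$, whatever the code, the prior and the blocklength. This factor is attained, and a single injection proves the bound. Extensions to non-binary symmetric channels and to binary non-symmetric channels, under arbitrary priors, were proposed in \cite[Section~IV]{CCA}, where the non-binary symmetric case is reported as known for the uniform prior. The Appendix provides both extensions when the transition matrix has positive entries and distinct rows. We do not determine which channels with zero entries admit a similar bound.

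\appendix[Channels with Positive Transition Probabilities]

We keep the definitions of $a_n$, $b_n$, $\Mc(y)$ and $\Nc_x$, now with $P(x,y)=P_{X^n}(x)\prod_{j=1}^nW(y_j|x_j)$.

\begin{theorem}\label{thm:dmc}
Let $W$ be a memoryless channel with finite input and output alphabets $\mathcal{X}$ and $\mathcal{Y}$. Suppose that $w\triangleq\min_{u,v}W(v|u)>0$ and that the rows $W(\cdot|u)$, $u\in\mathcal{X}$, are pairwise distinct. Then $b_n\leq a_n\leq b_n/w$ for every code $\code_n\subseteq\mathcal{X}^n$ and every prior on it.
\end{theorem}

\begin{IEEEproof}
For each $v\in\mathcal{Y}$, fix a linear order on $\mathcal{X}$ along which $W(v|\cdot)$ is non-increasing. Let $e(y)$ be the lexicographically largest member of $\Mc(y)$, where position $j$ is compared in the order attached to $y_j$. Define $\Lc_x$ from this decoder as in Definition~\ref{def:rule}, so that \eqref{eq:a} holds.

Fix $x$, let $y\in\Lc_x$, and let $k$ be the first position at which $x$ and $c=e(y)$ differ. By the choice of $e$, we have $W(y_k|c_k)\leq W(y_k|x_k)$. The rows of $c_k$ and $x_k$ are distinct probability vectors, so some letter $v$, necessarily different from $y_k$, satisfies $W(v|c_k)>W(v|x_k)$. Choose one, and let $z=\phi(y)$ be $y$ with $y_k$ replaced by $v$. Since $P(c,y)=P(x,y)$,
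\[
\frac{P(c,z)}{P(x,z)}=\frac{W(v|c_k)}{W(v|x_k)}\cdot\frac{W(y_k|x_k)}{W(y_k|c_k)}>1,
\]
and so $z\in\Nc_x$. Changing a letter of $z$ at a position $j<k$ leaves this ratio unchanged, whereas $y\notin\Nc_x$. Thus $k$ is the first position at which a change of one letter can take $z$ out of $\Nc_x$, and it is determined by $z$. All preimages of $z$ therefore differ from $z$ at this position alone, which gives
\[
P\big(x,\phi^{-1}(z)\big)\leq\frac{1-W(z_k|x_k)}{W(z_k|x_k)}\,P(x,z)\leq\Big(\frac1w-1\Big)P(x,z).
\]
Summing over $z\in\phi(\Lc_x)\subseteq\Nc_x$ and then over $x$ yields $0\leq a_n-b_n\leq(1/w-1)\,b_n$.
\end{IEEEproof}

If either hypothesis on $W$ is dropped, one can have $b_n=0<a_n$. This happens on the binary erasure channel with a uniform prior on two or more codewords (cf.\ \cite[Section~II]{CCAH}). It also happens, with $n=1$, for two equiprobable input letters that have the same row.

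\end{document}
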